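# MINIMAX RATES AND ERROR FLOORS FOR META LEARNING WITH RELATED TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ tasks, with $m$ examples each, are images of one another under a group of bijections that preserves the hypothesis spaces. For this model, Guan & Lu (2022) obtained generalization bounds of the form $\sqrt{C/(mn)}$. Their complexity $C$ grows linearly with $n$, so a per-task term of order $m^{-1/2}$ remains. We study how far any method can reduce this term for a family of $M$ hypothesis spaces. If each space has empirical covering number at most $e^D$ at radius $\epsilon$, we attain an error of order
$$\epsilon+\sqrt{\frac{\ln M}{mn}}+\sqrt{\frac Dm}\Big(\frac Dk\Big)^{3/2}+\frac Dm,\qquad k=\min\Big\{m,\ D+\ln_+\frac{n}{\ln M}\Big\}.$$
For $D\ge2\ln(5m)$, all four terms are necessary in the worst case, the third up to a factor $\ln^2(e+k/D)$. For norm-bounded linear heads with the ramp loss, in dimension at least a constant times $m$, no number of tasks improves on $m^{-1/2}$. For convex Lipschitz losses with $D\ge2$ parameters, the terms $\epsilon$ and $D/m$ disappear, and the remaining rate is optimal up to absolute constants.

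## 1 INTRODUCTION

In the model of Baxter (2000), a meta learner sees $m$ examples from each of $n$ random tasks. It must choose a hypothesis space that contains a good predictor for a new task. The usual score for a space is its smallest training loss on each task, averaged over the tasks. This score errs for two reasons: only $n$ tasks are seen, and each minimization overfits its $m$ examples.

Guan & Lu (2022) remove the first source of error. They assume that the tasks are related by bijections of the sample space and that every hypothesis space is closed under these bijections, with the aim of making full use of all $mn$ examples. For a family of $M$ spaces with covering numbers $e^D$ at radius $\epsilon$, and with that radius counted as part of the error, their Theorem 4 has the order
$$\epsilon+\sqrt{\frac{\ln M+nD}{mn}}\ \asymp\ \epsilon+\sqrt{\frac{\ln M}{mn}}+\sqrt{\frac Dm}.\tag{1}$$
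Their spectrally-normalized bound has a similar last term.

Overfitting explains why the usual score has this term, but not whether every estimator must have it. Relatedness imposes a strong constraint: the losses of all hypotheses in a space, on all tasks, have the same lower endpoint. We show how to exploit this constraint and where its benefit stops. There are three contributions.

**(1)** Under the empirical covering assumption of Guan & Lu, we replace $\sqrt{D/m}$ in (1) by $\sqrt{D/m}\,(D/k)^{3/2}+D/m$. For $D\ge2\ln(5m)$ we prove a lower bound that matches up to a factor $O((\ln\ln n)^2)$, and up to constants when tasks are few or very many. In particular, the per-task error with unlimited tasks is of order $D/m$.

**(2)** For linear heads of Euclidean norm at most $\Lambda$ with the ramp loss, we construct two related environments in dimension $O(m)$ that generate identically distributed data. Their optimal losses differ by $\Omega(\min\{1,\Lambda/\sqrt m\})$. The per-task term of the spectrally-normalized bound is therefore optimal up to its logarithm, for every $n$.

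**(3)** For convex Lipschitz losses on bounded parameter sets of dimension $D\ge2$, we determine the minimax rate up to absolute constants for all $m,n,D$ and $M\ge2$.

## 2 RELATED WORK

**Meta Learning Theory.** The bounds of Baxter (2000), Maurer et al. (2016) and Tripuraneni et al. (2020) also retain a per-task term of order $m^{-1/2}$. Aliakbarpour et al. (2024) show that very few examples per task can suffice in the realizable case. Their agnostic guarantees use at least order $\alpha^{-2}$ examples per task for accuracy $\alpha$. Alon et al. (2024) characterize the realizable error floor of empirical risk minimization through a dual Helly number. Our $D/m$ example uses the same combinatorial obstruction, but places it inside a related environment and applies to all algorithms. Lower bounds under other notions of relatedness appear in Lucas et al. (2020), Hanneke & Kpotufe (2022) and Hanneke & Xu (2026).

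**Task Relatedness.** Ben-David & Schuller (2003) introduced relatedness through transformations of the inputs, and Guan & Lu (2022) extended it to the sample space. The model resembles orbit recovery, where low-degree invariants control what can be learned (Abbe et al., 2018). Blum-Smith et al. (2023) study such invariants for cyclic groups through lattices. Our constructions use two classical devices. One is the lattice rule from numerical integration (Sloan & Joe, 1994). The other is a pair of locally indistinguishable parity systems (Cai et al., 1992; Bogdanov et al., 2002).

**Polynomial Estimators.** The closest statistical work is Carpentier et al. (2021). They estimate the smallest of $n$ Gaussian means, when a fraction $p\le1/2$ of the means attain it, at the rate $\ln^2(1/p)/\ln^{3/2}n$. We take from them the idea of inverting Chebyshev tests, which is the source of the exponent $3/2$. Slot & Laurent (2020) use related polynomials to approximate a minimum from moments. Kong & Valiant (2018) estimate an optimal loss without learning a predictor. Our $\chi^2$ calculation follows the moment-matching method as used by Cai & Low (2011).

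## 3 PRELIMINARY

The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\ln_+=\max\{\ln,0\}$. Throughout, $D\ge2$ and $M\ge2$ are integers. We assume that suprema are measurable and that covers can be selected measurably, as is automatic for countable spaces. Proofs are in Appendix B.

### 3.1 META LEARNING

A task is a probability measure $P$ on $Z=X\times Y$, and an environment $Q$ is a distribution over tasks. We identify a hypothesis with its loss function $h:Z\to[0,1]$ and write $Ph$ for its expected loss. For a hypothesis space $\mathcal H$, put
$$er_P(\mathcal H)=\inf_{h\in\mathcal H}Ph,\qquad er_Q(\mathcal H)=\mathbb E_{P\sim Q}\,er_P(\mathcal H).$$
The data $\mathbf z$ consist of $m$ independent examples from each of $n$ independent tasks. If $\hat P_j$ is the empirical measure of task $j$, the usual score is $\hat{er}_{\mathbf z}(\mathcal H)=\frac1n\sum_j\inf_h\hat P_jh$.

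The learner knows a family $\mathbb H$ of $M$ spaces. The *error* of an estimator $\hat L$ is $\max_{\mathcal H\in\mathbb H}|\hat L(\mathcal H)-er_Q(\mathcal H)|$. The *regret* of a selected space $\hat{\mathcal H}\in\mathbb H$ is $er_Q(\hat{\mathcal H})-\min_{\mathcal H}er_Q(\mathcal H)$. Minimizing $\hat L$ gives regret at most twice the error, so lower bounds on regret also apply to estimation. All procedures may be randomized.

### 3.2 RELATED ENVIRONMENTS

**Definition 1** *Let $\Pi$ be a group of bimeasurable bijections of $Z$. The pair $(Q,\mathbb H)$ is **$\Pi$-related** if (1) there is a task $P_0$ such that almost every task equals $P_0\circ\pi^{-1}$ for some $\pi\in\Pi$, and (2) $h\circ\pi\in\mathcal H$ whenever $h\in\mathcal H\in\mathbb H$ and $\pi\in\Pi$.*

Since $h\mapsto h\circ\pi$ permutes $\mathcal H$, relatedness gives
$$er_P(\mathcal H)=er_Q(\mathcal H)\quad\text{for almost every task }P.\tag{2}$$
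This is Lemma 2 of Guan & Lu, who also allow exceptional null sets in the bijections. Our upper bounds use only (2), so they apply to that version too.

**Definition 2** *The pair $(Q,\mathbb H)$ is **$(\epsilon,D)$-covered** if, for almost every task and almost every sample $z_1,\dots,z_{2m}$ from it, each $\mathcal H\in\mathbb H$ contains an $\epsilon$-cover of size at most $e^D$ for the pseudo-metric $\frac1{2m}\sum_i|h(z_i)-h'(z_i)|$.*

This corresponds to the per-task covering number in their Theorem 4. Like that quantity, it concerns only samples from the environment.

**Definition 3** *A set of assumptions **forces regret $g$** at $(m,n,M)$ if there are $Z$, $\Pi$, a family of $M$ spaces, and finitely many $\Pi$-related environments satisfying the assumptions, such that every selection rule has regret at least $g$ with probability greater than $1/4$ in one of these environments.*

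These objects may depend on $m$ and $n$. The learner knows all of them and lacks only the identity of the true environment.

## 4 THEORETICAL RESULTS

Sections 4.1, 4.2 and 4.3 treat covering numbers, norm constraints and convex losses, respectively. For $B>0$, define
$$k(B)=\min\{m,\ D+\ln_+(n/B)\},\qquad \rho(B)=\sqrt{\frac B{mn}}+\sqrt{\frac Dm}\Big(\frac D{k(B)}\Big)^{3/2}.$$
Multiplying $B$ by a constant changes $\rho(B)$ by at most a constant factor. At confidence $3/4$, the upper bounds below can therefore be read with $B=\ln M$.

### 4.1 A NEARLY OPTIMAL COVERING NUMBER BOUND

**Theorem 1** *Let $\epsilon\ge0$ and $\delta\in(0,1)$. There is an estimator, which does not use $\Pi$, with the following property. Whenever $(Q,\mathbb H)$ is $\Pi$-related and $(\epsilon,D)$-covered, with probability at least $1-\delta$ its error is at most*
$$C\Big(\epsilon+\frac Dm+\rho\big(\ln(4M/\delta)\big)\Big).$$

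**Theorem 2** *Let $\epsilon\in[0,1]$, $D\ge2\ln(5m)$ and $k=k(\ln M)$. The $(\epsilon,D)$-covering assumption forces regret*
$$c\min\Big\{1,\ \epsilon+\frac Dm+\sqrt{\frac{\ln M}{mn}}+\frac{\sqrt{D/m}\,(D/k)^{3/2}}{\ln^2(e+k/D)}\Big\}.$$

For $2\ln(5m)\le D\le m$, the two theorems describe three regimes.

**(1)** When $\ln_+(n/\ln M)=O(D)$, the bound (1) is minimax optimal. Improving its order takes a number of tasks exponential in $D$.

**(2)** Past that point, the per-task term falls by the factor $(k/D)^{3/2}$. The two theorems differ by at most $O(\ln^2(e+k/D))=O((\ln\ln n)^2)$.

**(3)** When $\ln(n/\ln M)\ge D^{2/3}m^{1/3}$, the minimax rate is $\Theta(\epsilon+D/m)$. Further tasks do not change its order.

The example behind $D/m$ has infinite VC dimension, although few of its hypotheses differ on any one task. Definition 2 permits this. We do not claim the same floor under distribution-free covering assumptions.

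### 4.2 A LOWER BOUND FOR SPECTRALLY-NORMALIZED CLASSES

Let $f$ be a representation with values in the unit ball of $\mathbb R^d$, and let $y\in\{\pm1\}$. With the ramp loss $\Phi(t)=\min\{1,\max\{0,1-t\}\}$, define
$$\mathcal H_f=\big\{(x,y)\mapsto\Phi(y\langle u,f(x)\rangle):\ \|u\|_2\le\Lambda\big\}.$$
For the identity representation, this is an instance of Theorem 5 of Guan & Lu. At a fixed covering radius, their per-task term is of order $\Lambda\sqrt{\ln(2d)/m}$.

**Theorem 3** *Let $\Lambda\ge1$ and $d\ge2^{12}m$.*

*(1) Let $f$ be the identity on the unit ball, and let $\Pi$ be the orthogonal group acting on $x$. There are two $\Pi$-related environments that give the same distribution of $\mathbf z$ for every $n$, while their values of $er_Q(\mathcal H_f)$ differ by at least $2^{-19}\min\{1,\Lambda/\sqrt m\}$.*

*(2) Families of $M$ spaces of the form $\mathcal H_f$ force regret $c\min\{1,\Lambda/\sqrt m+\sqrt{\ln M/(mn)}\}$. For every such $\Pi$-related pair, $\hat{er}_{\mathbf z}$ has error of at most this order with probability at least $3/4$.*

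Thus the usual score is already minimax optimal in this setting. Even the exact distribution of the $m$ examples of a random task leaves an uncertainty of the same order as a single task does.

### 4.3 WHEN CAN THE FLOOR BE LOWER?

**Definition 4** *A space is **$D$-convex** if it equals $\{h_u:u\in K\}$ for a compact convex $K\subset\mathbb R^D$, where, for some norm, $K$ has diameter at most $2$ and every map $u\mapsto h_u(z)$ is convex and $1$-Lipschitz.*

**Theorem 4** *For families of $D$-convex spaces, there is an estimator whose error is at most $C\rho(\ln(4M/\delta))$ with probability at least $1-\delta$ whenever $(Q,\mathbb H)$ is $\Pi$-related. Conversely, for all $m,n\ge1$, $D$-convexity forces regret $c\min\{1,\rho(\ln M)\}$. The lower bound uses only linear predictors, a scaled absolute loss and a finite abelian group.*

For $m\ge D$, the optimal per-task term therefore decreases from $\sqrt{D/m}$ to $(D/m)^2$ as $k$ increases from $D$ to $m$.

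## 5 CONCLUSIONS

Task relatedness does not give a rate of $1/\sqrt{mn}$ under any of the three complexity assumptions considered. With unlimited tasks, the worst-case floors are $\epsilon+D/m$ for empirical covering numbers, $\Lambda/\sqrt m$ for high-dimensional heads with the ramp loss, and $(D/m)^2$ for $D$-convex spaces, in the ranges stated above. Our estimator is not claimed to be computationally efficient. The factor $\ln^2(e+k/D)$ in Theorem 2 remains open, as does the floor for norm-bounded heads with smooth losses.

# APPENDIX

## A MOTIVATION OF THE ESTIMATOR AND THE EXAMPLES

On each task, the estimator uses half of the examples to draw a random hypothesis of small training loss. By (2), its expected loss is never below $er_Q(\mathcal H)$, and with a small but controlled probability it is very close to that value. The other half gives unbiased estimates of powers of this expected loss. A polynomial test then locates the lower endpoint of its distribution.

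Each lower bound uses two orbits of tasks that have different optimal losses but nearly the same distribution of samples.

| Assumption | Group | What the samples fail to reveal | Floor |
|---|---|---|---|
| Empirical covering | Permutations of features | One perfect feature among many duplicates | $D/m$ |
| Bounded norm | Sign changes | Whether a parity system is satisfiable | $\Lambda/\sqrt m$ |
| $D$-convexity | A cyclic subgroup of a torus | Which coset contains the tasks | $(D/m)^2$ |

## B DETAILED PROOFS

We use symmetrization, contraction, the maximal inequality for finite classes, Dudley's entropy bound and the bounded differences inequality in their standard forms (Boucheron et al., 2013).

### B.1 PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 4

Fix $\mathcal H$, and put $L=er_Q(\mathcal H)$, $B=\ln(4M/\delta)$, $k=k(B)$ and $\rho=\rho(B)$. In the covered case let $\tau=60(\epsilon+D/m)$. In the convex case let $\tau=\epsilon=0$. By a union bound, it suffices to estimate $L$ within $C(\tau+\rho)$ with probability at least $1-\delta/M$.

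The first lemma is standard. Its second part is a relative deviation bound of the kind proved by Haussler (1992).

**Lemma 1** *Let $\hat P$ be the empirical measure of $s$ examples from a task $P$, with $m/3\le s\le m$. Then $\Delta=\sup_h|\hat Ph-Ph|$ satisfies $\mathbb E\Delta\le C_0(\epsilon+\sqrt{D/m})$. In the covered case, for each fixed $h^*\in\mathcal H$, the nonnegative variable*
$$W=\sup_h\big(P|h-h^*|-2\hat P|h-h^*|\big)$$
*satisfies $\mathbb EW\le12\epsilon+7D/m$.*

***Proof.*** An $\epsilon$-cover on $2m$ points is a $6\epsilon$-cover on any $s$ of them and a $3\epsilon$-cover on any $2s$ of them. In the covered case, the first claim follows by symmetrization and the maximal inequality. In the convex case, $\mathcal H$ has sup-norm $t$-covers of size $(1+4/t)^D$, and Dudley's bound applies.

For the second claim, let $f$ range over the functions $|h-h^*|$. Denote its values on the sample and on an independent copy by $f_i$ and $f_i'$. Symmetrization with random signs $\sigma_i$ gives $\mathbb EW\le s^{-1}\mathbb E\sup_fS_f$, where
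$$S_f=\sum_{i=1}^s\Big[\tfrac32\sigma_i(f_i'-f_i)-\tfrac12(f_i'+f_i)\Big].$$
Passing to a $3\epsilon$-cover on the double sample changes $S_f/s$ by at most $12\epsilon$. Since $(f_i'-f_i)^2\le f_i'+f_i$, we have $\mathbb E_\sigma e^{4S_f/9}\le1$. The expected maximum over $e^D$ functions is therefore at most $9D/4$. ∎

By (2), Lemma 1 and bounded differences conditional on the tasks, with probability at least $1-\delta/(2M)$,
$$|\hat{er}_{\mathbf z}(\mathcal H)-L|\le C_0\big(\epsilon+\sqrt{D/m}\big)+\sqrt{B/(mn)}.\tag{3}$$

**Lemma 2** *Let $\ell\ge15$ be an integer, $r=2D\ell$ and $\eta=\ell^{-2}$. There is a polynomial $p(v)=\sum_{j=0}^rp_jv^j$ such that:*

*(a) $p(v)\le0$ for $v\ge200\eta$;*

*(b) $\sum_j|p_j|\le2\cdot4^r$;*

*(c) $\int p(x+\xi)\,d\mu(x)\ge e^{-2r}$ for every $\xi\in[0,\eta]$ and every finite measure $\mu$ on $[0,1]$ satisfying*
$$\mu[0,\eta]\ge\tfrac12(\eta/e)^D,\qquad \mu[0,\lambda\eta]\le2(e\lambda)^D\mu[0,\eta]\quad(\lambda\ge1).\tag{4}$$

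***Proof.*** With $T_\ell$ the Chebyshev polynomial, set
$$J(v)=\frac{1-T_\ell(1-v)}{\ell^2v},\qquad p(v)=(200\eta-v)J(v)^{2D}.$$
The degree is $2D(\ell-1)+1\le r$, and (a) is immediate. All roots of $T_\ell(1-v)$ are positive. Its coefficients therefore alternate in sign, and their absolute values sum to $T_\ell(2)\le4^\ell$. Since $200\eta\le1$, (b) follows.

On $(0,2]$ we have $0\le J(v)\le2\eta/v$. Also $T_\ell'(1)=\ell^2$ and $|T_\ell''|\le\ell^4/3$ on $[-1,1]$, so $J(v)\ge1-\ell^2v/6\ge2/3$ on $[0,2\eta]$.

Put $\mu_0=\mu[0,\eta]$. The points $x\le\eta$ contribute at least $198\eta(4/9)^D\mu_0$ to the integral. The integrand is negative only when $x+\xi>200\eta$. Split this region into the intervals $200\eta\,2^i<x+\xi\le200\eta\,2^{i+1}$. By (4), its contribution has absolute value at most
$$\sum_{i\ge0}2(200e\,2^{i+1})^D\mu_0\cdot200\eta\,2^{i+1}\Big(\frac{2^{-i}}{100}\Big)^{2D}\le1600\,\eta\Big(\frac e{25}\Big)^D\mu_0\le100\,\eta\Big(\frac49\Big)^D\mu_0,$$
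where we used $D\ge2$ and $e/25<1/9$. The integral is therefore at least
$$\eta^{D+1}\Big(\frac4{9e}\Big)^D\ge e^{-3D\ln\ell-2D}\ge e^{-2r}.\qquad∎$$

***Proof of Theorem 1 and of the upper bound in Theorem 4.***

*Step 1: parameters.* Let
$$\ell=\Big\lfloor\min\Big\{\frac k{60D},\ \Big(\frac{\sqrt{D/m}}\tau\Big)^{2/3}\Big\}\Big\rfloor,$$
where the second entry is infinite if $\tau=0$. Then
$$\sqrt{D/m}\,(\ell+1)^{-3/2}\le\tau+60^{3/2}\rho.\tag{5}$$
If $\ell<15$, return $\hat{er}_{\mathbf z}(\mathcal H)$, which suffices by (3) and (5).

Otherwise take $r,\eta,p$ from Lemma 2. We have $60\le r\le m/30$ and $\ln(n/B)\ge k-D\ge15r$. Set $w=C_1\sqrt{r/m}$ with $C_1$ sufficiently large. The choice of $\ell$ gives
$$\eta w=C_1\sqrt{2D/m}\,\ell^{-3/2}\ge C_1\tau.$$
Hence $\tau\le\eta w$, the bound on $\mathbb E\Delta$ in Lemma 1 is at most $w/16$, and the right side of (3) is at most $w/2$.

*Step 2: a random hypothesis.* Fix a task $P$. Let $\hat P$ and $\Delta$ refer to its first $\lfloor m/2\rfloor$ examples. Call $h$ *eligible* if $\hat Ph\le\inf_{h'}\hat Ph'+w/2$. Draw $\hat h$ as follows.

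- In the covered case, take a smallest $6\epsilon$-cover of $\mathcal H$ in $L_1(\hat P)$ and choose one of its eligible members uniformly. One exists because $6\epsilon<w/2$.
- In the convex case, the eligible parameters form a compact convex set $\hat K$. Choose a parameter by normalized volume on $\hat K$ within its affine hull.

Put $R=(P\hat h-L)/w$. By (2), $0\le R\le\frac12+2\Delta/w$. Let $E$ be the event $\Delta\le w/8$, on which $R\le1$. Bounded differences gives $\Pr(\Delta>jw/8)\le e^{-C_1^2rj^2/384}$ for $j\ge1$. Consequently, for large $C_1$,
$$\mathbb E\big[(3+R)^{2r}\mathbf 1_{E^c}\big]\le\sum_{j\ge1}(4j)^{2r}e^{-C_1^2rj^2/384}\le e^{-5r}.\tag{6}$$
In particular, $\Pr(E)\ge3/4$. We claim that $\mu(\cdot)=\Pr(R\in\cdot\,,E)$ satisfies (4).

In the covered case, fix $h^*$ with $Ph^*\le L+1/m$. By Markov's inequality, with probability at least $1/2$ both $E$ and $W\le48\epsilon+28D/m$ hold. On this event, a member $h^\circ$ of the cover with $\hat P|h^\circ-h^*|\le6\epsilon$ satisfies
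$$Ph^\circ\le L+1/m+12\epsilon+W\le L+\tau\le L+\eta w.$$
It is eligible, since its empirical excess loss is at most $2\Delta+1/m+6\epsilon\le w/2$. Thus $\mu[0,\eta]\ge e^{-D}/2$, which implies both parts of (4).

In the convex case, condition on a sample in $E$. A minimizer $u^*$ of $Ph_u$ then lies in $\hat K$. By convexity, the map $u\mapsto u^*+(u-u^*)/\lambda$ sends $\hat K\cap\{R\le\lambda\eta\}$ into $\hat K\cap\{R\le\eta\}$. It multiplies volume by at least $\lambda^{-D}$. Averaging over the sample gives $\mu[0,\lambda\eta]\le\lambda^D\mu[0,\eta]$. Taking $\lambda=1/\eta$ gives the first part of (4).

*Step 3: an unbiased statistic.* Split the remaining examples into $r$ blocks of size at least $m/(4r)$. For a candidate value $t$ with $|t-L|\le2w$, put
$$V_i=\frac{(\text{mean of }\hat h\text{ on block }i)-t}{w},\qquad U_t=\sum_{j=0}^rp_jV_1\cdots V_j.$$
Given $P$, the first half of the sample and $\hat h$, the $V_i$ are independent. They have mean $V=R+(L-t)/w$ and variance at most $r/(mw^2)\le1$. So $U_t$ has conditional mean $p(V)$. By Lemma 2(b), its conditional $L_2$ norm is at most $2\cdot4^r(3+R)^r$.

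Apply (6) and Lemma 2, and then average over the task. This gives $\mathbb EU_t^2\le e^{7r}$ and
$$\begin{aligned}\mathbb EU_t&\le0&&\text{if }t\le L-200\eta w,\\ \mathbb EU_t&\ge e^{-2r}-2\cdot4^re^{-5r}\ge\tfrac12e^{-2r}&&\text{if }L-\eta w<t\le L.\end{aligned}\tag{7}$$

*Step 4: combining the tasks.* Split the tasks into $\lceil8(B+r)\rceil$ groups, each of size at least $e^{14r}$. This is possible because $n\ge Be^{15r}$. Let $\bar U_t$ be the median of the group averages of $U_t$.

By Chebyshev's inequality, a group average differs from $\mathbb EU_t$ by $e^{-2r}/4$ or more with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B-r}$. The grid $\eta w\mathbb Z$ has at most $4\ell^2+1\le e^r$ points within $2w$ of $L$. Hence, with probability at least $1-\delta/M$, (3) holds and $|\bar U_t-\mathbb EU_t|<e^{-2r}/4$ at all these points.

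Return the smallest grid point $t$ with $|t-\hat{er}_{\mathbf z}(\mathcal H)|\le w$ and $\bar U_t>e^{-2r}/4$, or $0$ if there is none. On the event just described, every point examined lies within $2w$ of $L$. By (7), the grid point in $(L-\eta w,L]$ qualifies, and no point $t\le L-200\eta w$ does. The error is at most $200\eta w$, which is at most $C(\tau+\rho)$ by (5). ∎

### B.2 FROM TWO ENVIRONMENTS TO $M$ HYPOTHESIS SPACES

Consider one space $\mathcal H$ and a group $\Pi$ acting on the input only. Let $Q^+$ and $Q^-$ be $\Pi$-related environments whose tasks all have the same label marginal. Let $A^\pm$ be the law of the $m$ examples of a task drawn from $Q^\pm$. We call this a *hard pair with gap $g$* if
$$er_{Q^-}(\mathcal H)-er_{Q^+}(\mathcal H)\ge g,\qquad\big(1+\chi^2(A^+\|A^-)\big)^n\le M^{1/10}.$$
The second condition holds whenever $n\chi^2\le(\ln M)/10$.

**Lemma 3** *A hard pair with gap $g$ forces regret $g$ for a family of $M$ copies of $\mathcal H$, with group $\Pi^M$.*

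***Proof.*** Use the input space $X^M$, and let $\mathcal H_i$ apply $\mathcal H$ to block $i$. To draw a task from $Q_i$, draw independent block tasks, using $Q^+$ for block $i$ and $Q^-$ for the others. The blocks share a label and are independent given that label. Each $Q_i$ is $\Pi^M$-related. Covering and convexity properties carry over, and under $Q_i$ every choice except $\mathcal H_i$ has regret at least $g$.

Let $Q_0$ use $Q^-$ in every block. The likelihood ratio $\Xi_i$ of the data under $Q_i$ and $Q_0$ depends only on the labels and block $i$, and $\mathbb E_0\Xi_i^2=(1+\chi^2)^n$. For any rule $\hat\imath$, Cauchy–Schwarz gives
$$\frac1M\sum_i\Pr\nolimits_i(\hat\imath=i)=\frac1M\sum_i\mathbb E_0\big[\Xi_i\mathbf 1_{\hat\imath=i}\big]\le\sqrt{\frac{(1+\chi^2)^n}M}\le M^{-9/20}<\frac34.\qquad∎$$

**Lemma 4** *There is a hard pair with a single hypothesis, the trivial group, and gap $g=\min\{1/2,\sqrt{\ln M/(40mn)}\}$.*

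***Proof.*** Take $x\in\{0,1\}$, label $0$, prediction $x$ and the absolute loss. Let $x$ have mean $1/2$ under $Q^-$ and $1/2-g$ under $Q^+$. Then $(1+\chi^2)^n=(1+4g^2)^{mn}\le M^{1/10}$. ∎

### B.3 PROOF OF THE LOWER BOUNDS IN THEOREMS 2 AND 4

**Lemma 5** *For each integer $1\le t\le m$, there is a hard pair with gap $t/(4m)$ such that, on every task, $\mathcal H$ has at most $5m(3/2)^t$ distinct members up to null sets.*

***Proof.*** A uniformly random $t$-subset of $[4m]$ avoids a given $m$-subset with probability at least $(2/3)^t$. Take $N=\lceil3m(3/2)^t\rceil$ independent such subsets. Since $2^{4m}e^{-3m}<1$, there is a choice $I_1,\dots,I_N$ for which every set of at most $m$ points is avoided by some $I_i$. Put $I_0=\emptyset$.

Let $X=\{0,1\}^{\mathbb N}$, and let $\Pi$ consist of all permutations of the coordinates. The label is $0$, and hypothesis $j$ predicts $x_j$, so its absolute loss is $x_j$. For a map $a:\mathbb N\to\{0,\dots,N\}$, the task $P_a$ draws $\omega$ uniformly from $[4m]$ and sets $x_j=\mathbf 1\{\omega\in I_{a(j)}\}$. At most $N+1\le5m(3/2)^t$ coordinates are distinct on this task.

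Under $Q^-$, the values $a(j)$ are independent and uniform on $[N]$. Under $Q^+$, draw $a$ in the same way and then reset one uniformly chosen value among $a(1),\dots,a(T)$ to $0$, where $T=15nN$. Almost surely every value in $[N]$ occurs infinitely often. Each environment is therefore supported on one orbit of $\Pi$. The optimal losses are $t/(4m)$ under $Q^-$ and $0$ under $Q^+$.

Reveal the points $\omega_1,\dots,\omega_m$, which can only increase $\chi^2$. Column $j$ of the sample is the vector of the $m$ observed values of $x_j$. Under $Q^-$, the columns are conditionally i.i.d., and each is zero with some probability $\lambda\ge1/N$. The conditional likelihood ratio is
$$\frac1{T\lambda}\sum_{j\le T}\mathbf 1\{\text{column }j\text{ is zero}\}.$$
Its variance is at most $N/T$. Thus $n\chi^2\le1/15<(\ln2)/10$. ∎

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 6** *For integers $1\le d\le r$, there are a cyclic subgroup $\Gamma\subset\mathbb T^d$ with $|\Gamma|\le(22r/d)^d$ and a point $\phi^*\in\mathbb T^d$ such that:*

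*(a) $\sum_{\alpha\in\Gamma}e^{i\langle\nu,\alpha\rangle}=0$ for all $\nu\in\mathbb Z^d$ with $0<\|\nu\|_1\le r$;*

*(b) $\frac1d\sum_b(1-\cos(\phi^*_b-\alpha_b))\ge(d/(40r))^2$ for all $\alpha\in\Gamma$.*

***Proof.*** The number $S$ of vectors in (a) satisfies $2r\le S\le2^d\binom{r+d}d\le(4er/d)^d$. Choose a prime $q\in(S,2S]$. Each of these vectors is nonzero modulo $q$, so a uniform $\zeta\in\mathbb Z_q^d$ is orthogonal to it with probability $1/q$. Some $\zeta$ is therefore orthogonal to none of them. The group generated by $2\pi\zeta/q$ satisfies (a) and the size bound.

Put $\theta=(d/(40r))^2$, and let $\phi$ be uniform on $\mathbb T^d$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, we have $\mathbb Ee^{-\lambda(1-\cos\phi_b)}\le\sqrt{\pi/(8\lambda)}$. Markov's inequality with $\lambda=1/(2\theta)$ shows that $\phi$ violates (b) for a given $\alpha$ with probability at most $(e\pi\theta/4)^{d/2}\le(1.5\sqrt\theta)^d$. The union over $\Gamma$ has probability at most $(33/40)^d<1$. ∎

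**Lemma 7** *Let $m\ge D$, $r=\min\{m,D+\lceil\ln_+(n/\ln M)\rceil\}$ and $1\le d\le r$. There is a hard pair with a cyclic group and gap $c\sqrt{r/m}\,(d/r)^2$. Its space can be taken either to have at most $(22r/d)^d$ members or to be $2d$-convex.*

***Proof.*** Take $\Gamma$ and $\phi^*$ from Lemma 6, and put $a=\sqrt{r/m}/10$. An example consists of $x=(b,\omega)\in[d]\times\mathbb T$ and $y\in\{\pm1\}$. For $\phi\in\mathbb T^d$, let $P_\phi$ have density $1+ay\cos(\omega-\phi_b)$ with respect to the uniform measure. Its label is uniform. An element $\alpha\in\Gamma$ acts by $(b,\omega)\mapsto(b,\omega+\alpha_b)$ and sends $P_\phi$ to $P_{\phi+\alpha}$. Under $Q^+$, $\phi$ is uniform on $\Gamma$. Under $Q^-$, it is uniform on $\phi^*+\Gamma$.

*The gap.* The predictors are $\cos(\omega-\alpha_b)$ for $\alpha\in\Gamma$. A prediction $v\in[-1,1]$ has loss $|v-y|/2=(1-yv)/2$. These predictors are linear in the parameter $(\cos\alpha_b,\sin\alpha_b)_{b\le d}\in\mathbb R^{2d}$. Their convex hull is $2d$-convex for the norm $\max_b\|u_b\|_2$. Both the finite space and its hull are closed under $\Gamma$. Since the loss is affine in $v$, both satisfy
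$$er_{P_\phi}(\mathcal H)=\frac12-\frac a{4d}\max_{\alpha\in\Gamma}\sum_b\cos(\phi_b-\alpha_b).$$
By Lemma 6(b), the gap is at least $(a/4)(d/(40r))^2$.

*The divergence.* The densities of $A^\pm$ are
$$A^\pm=\sum_{S\subset[m]}a^{|S|}\Big(\prod_{j\in S}y_j\Big)\,\mathbb E_{\phi\sim Q^\pm}\prod_{j\in S}\cos(\omega_j-\phi_{b_j}).$$
As a function of $\phi$, the last product contains only frequencies with $\|\nu\|_1\le|S|$. By Lemma 6(a), the terms with $|S|\le r$ agree in the two densities. If $r=m$, this gives $A^+=A^-$.

Otherwise, use the orthogonality of the products of labels to obtain
$$\|A^+-A^-\|_2^2\le4\sum_{j>r}\binom mja^{2j}\le4\sum_{j>r}(e/100)^j.$$
Each cosine has mean zero over $\phi$, and $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. Jensen's inequality therefore gives $A^-\ge e^{-ma^2}=e^{-r/100}$ everywhere. It follows that
$$\chi^2\le4e^{r/100}\sum_{j>r}(e/100)^j\le e^{-r}/10.$$
Since $r<m$, we have $e^{-r}\le(\ln M)/n$, as required. ∎

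For $m\ge D$, the number $r$ in Lemma 7 and $k=k(\ln M)$ satisfy $D\le k\le r\le2k$. A sum of at most four terms is at most four times the largest. By Lemma 3, it is therefore enough to supply a hard pair for each term of a lower bound.

***Proof of Theorem 2.*** Lemma 4 gives the term $\sqrt{\ln M/(mn)}$.

For $D/m$, apply Lemma 5 with $t=\min\{m,D\}$. Since $D\ge2\ln(5m)$, we have $5m(3/2)^t\le e^D$, so the pair is $(0,D)$-covered. This also proves the whole theorem when $m\le D$.

For $\epsilon$, apply Lemma 5 with $t=m$ and multiply all predictions by $\epsilon$. The gap is $\epsilon/4$, and any single hypothesis is an $\epsilon$-cover.

For the last term, let $m>D$. In Lemma 7, take the largest integer $d\le r$ with $d\ln(22r/d)\le D$. It exists because $D\ge\ln(22m)$, and $d<r$ because $r\ge D$. The finite space is then $(0,D)$-covered. By maximality, $x=D/d$ satisfies
$$x<2\ln(22r/d)=2\ln(22r/D)+2\ln x\le2\ln(22r/D)+2x/e.$$
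Hence $d\ge D/(8\ln(22r/D))$, and the gap is at least $c\sqrt{D/m}\,(D/k)^{3/2}/\ln^2(e+k/D)$. ∎

***Proof of the lower bound in Theorem 4.*** Lemma 4 gives the first term of $\rho(\ln M)$. For $m\ge D$, Lemma 7 with $d=\lfloor D/2\rfloor$ gives the second. For $m<D$, use the pair constructed for sample size $D$. Its gap is an absolute constant. Its two sample laws coincide, and they still coincide after examples are discarded. ∎

### B.4 PROOF OF THEOREM 3

By working in a subspace, assume $d=2^{12}m$. For $\sigma\in\{\pm1\}^d$ and $I\subset[d]$, write $\sigma^I=\prod_{i\in I}\sigma_i$.

**Lemma 8** *There are four-element sets $I_1,\dots,I_{8d}\subset[d]$ and signs $b^*\in\{\pm1\}^{8d}$ such that:*

*(a) no nonempty subfamily of at most $m$ sets contains every element an even number of times;*

*(b) the degrees $\deg_i=|\{j:i\in I_j\}|$ satisfy $\|\deg\|_2\le64\sqrt d$;*

*(c) every $\sigma$ violates at least a quarter of the equations $\sigma^{I_j}=b_j^*$.*

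***Proof.*** Choose the sets independently and uniformly. A subfamily of $t$ sets violating (a) uses at most $2t$ elements. So (a) fails with probability at most
$$\sum_{t=1}^m\binom{8d}t\binom d{2t}\Big(\frac{2t}d\Big)^{4t}\le\sum_{t=1}^m\Big(\frac{32e^3t}d\Big)^t\le\frac15.$$
Each degree is binomial with mean $32$, so $\mathbb E\|\deg\|_2^2\le1056d$. By Markov's inequality, (b) fails with probability less than $1/3$. Fix sets satisfying both conditions.

For uniform $b^*$, Hoeffding's inequality shows that a given $\sigma$ violates fewer than $2d$ equations with probability at most $e^{-d}$. Since $2^de^{-d}<1$, some $b^*$ satisfies (c). ∎

***Proof of Theorem 3(1).*** Assume first that $\Lambda\le\sqrt d$, and put $\beta=1/256$. For $b\in\{\pm1\}^{8d}$, define a task $P_b$. Its label is uniform and independent of $x$.

- With probability $1-\beta$, $x$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$.
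- With probability $\beta$, choose $j\in[8d]$ uniformly and put $x=\frac12\sum_{i\in I_j}s_ie_i$. The four signs are uniform subject to $s^{I_j}=-b_j$.

Changing coordinate signs by $\sigma$ sends $P_b$ to the task with signs $(b_j\sigma^{I_j})_j$. Let $Q^+$ and $Q^-$ apply a uniform sign change to $P_{\mathbf 1}$ and $P_{b^*}$, respectively. Both are $\Pi$-related.

*The data have the same law.* Condition on the types of the $m$ examples and on the indices $j_1,\dots,j_t$ of those of the second type. The distribution of these variables, of the labels and of the examples of the first type does not depend on $b$. With respect to uniform signs, the remaining observations have density
$$\mathbb E_\sigma\prod_{i=1}^t\big(1-b_{j_i}\,\sigma^{I_{j_i}}\,s_{(i)}^{I_{j_i}}\big),$$
where $s_{(i)}$ denotes the signs of the $i$-th such example. Expand the product. By Lemma 8(a), a term survives the expectation only if each index $j$ occurs in it an even number of times. Its factors $b_j$ then cancel. The density is thus independent of $b$, and $A^+=A^-$.

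*The optimal losses differ.* A head $u$ has expected loss $1-\frac12\mathbb E\min\{1,|\langle u,x\rangle|\}$. Consider the unit vector $\sigma/\sqrt d$ and an example of the second type with index $j$.

- If $\sigma^{I_j}=b_j$, an odd number of the four products $\sigma_is_i$ are negative. Then $|\langle\sigma/\sqrt d,x\rangle|=1/\sqrt d$.
- Otherwise the sum of these products has absolute value $4$ with probability $1/4$ and is $0$ with probability $3/4$. The mean of $|\langle\sigma/\sqrt d,x\rangle|$ is then $1/(2\sqrt d)$.

On $P_{\mathbf 1}$, the head $\Lambda\mathbf 1/\sqrt d$ has $|\langle u,x\rangle|=\Lambda/\sqrt d\le1$ for every example. Hence $er_{Q^+}(\mathcal H_f)\le1-\Lambda/(2\sqrt d)$.

On $P_{b^*}$, take any unit vector $u$. Let $\sigma$ be its sign vector, and put $v=u-\sigma/\sqrt d$. Then $\|u\|_1/\sqrt d=1-\|v\|_2^2/2$. On examples of the second type, Lemma 8(b) bounds the mean of $|\langle v,x\rangle|$ by
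$$\frac1{16d}\sum_i\deg_i|v_i|\le\frac{4\|v\|_2}{\sqrt d}.$$
Together with Lemma 8(c), this gives
$$\sqrt d\;\mathbb E|\langle u,x\rangle|\le(1-\beta)\Big(1-\frac{\|v\|_2^2}2\Big)+\beta\Big(\frac78+4\|v\|_2\Big)\le1-\frac\beta8+\frac{8\beta^2}{1-\beta}\le1-\frac\beta{16}.$$
By homogeneity, $er_{Q^-}(\mathcal H_f)\ge1-(1-\beta/16)\Lambda/(2\sqrt d)$. The gap is at least $2^{-13}\Lambda/\sqrt d=2^{-19}\Lambda/\sqrt m$.

If $\Lambda>\sqrt d$, multiply every input by $\sqrt d/\Lambda$. This reduces to the case $\Lambda=\sqrt d$ and gives gap at least $2^{-13}$. ∎

***Proof of Theorem 3(2).*** Part (1) provides a hard pair with $\chi^2=0$. For the other term, take a uniform label and $x=y\xi e_1/\Lambda$, where $\xi$ is an independent Bernoulli variable. The optimal loss is $1-\mathbb E\xi$. The means $1/2$ and $1/2+g$ give a hard pair with the gap $g$ of Lemma 4. Apply Lemma 3, taking the block projections as the representations.

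For the upper bound, symmetrization and contraction give $\mathbb E\sup_{h\in\mathcal H_f}|\hat Ph-Ph|\le C\Lambda/\sqrt m$. The argument for (3) and a union bound over the $M$ spaces complete the proof. ∎
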